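# Degree Gap versus Minority Size: Existence and Quality of Equilibria in Single-Peaked Swap Schelling Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Single-Peaked Swap Schelling Game, agents of two types occupy the nodes of a graph and exchange positions. Each agent would like a $\Lambda$-fraction of her neighborhood to be of her own type. For tolerant agents, i.e., $\Lambda\le 1/2$, Bilò, Bilò, Lenzner and Molitor proved that equilibria exist if the minimum degree $\delta$ and the maximum degree $\Delta$ differ by at most one. On these almost regular graphs they bounded the Price of Stability by $O(\min\{\Delta,1/\Lambda\})$.

We strengthen both results, again for $\Lambda\le1/2$. First, we extend the existence theorem to every degree gap $g=\Delta-\delta\ge1$. An equilibrium exists, and can be computed efficiently, if the share of the minority is at most an explicit threshold. This threshold is $1/2$ for $g=1$ and at least $1/(g+1)-o(1)$ for fixed $g$ and growing $\delta$. For every $g\ge2$, games with small peaks show that the constant $1/(g+1)$ is optimal. Without a restriction on the minority, gap two rules out an existence guarantee for every $\Lambda<1/2$, but not for $\Lambda=1/2$.

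Second, we show that the worst-case Price of Stability for the degree of integration is $\Theta(\sqrt{\min\{\Delta,1/\Lambda\}})$ on almost regular graphs. On $d$-regular graphs with $d\ge3$, its worst case over all $\Lambda\le1/2$ is exactly $2d/(d+2)$.

## 1 Introduction

Schelling [11] explained how residential segregation can arise from mild individual preferences. In strategic versions of his model, the residents choose locations in a graph. One then asks whether stable placements exist and how integrated they can be.

Most of these games assume that an agent never minds having more neighbors of her own type. Motivated by survey data, Bilò, Bilò, Lenzner and Molitor [3] replaced this assumption by single-peaked utilities. They found that tolerant agents always have an equilibrium on almost regular graphs, and asked whether this holds on all graphs. We show that the answer depends on a trade-off between the irregularity of the graph and the size of the minority. We also determine how much integration must be given up for stability on almost regular graphs.

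**Model.** We use the model of [3]. Let $G=(V,E)$ be a connected graph with $n$ nodes, $m$ edges, minimum degree $\delta$, maximum degree $\Delta$ and independence number $\alpha$. Its *gap* is $\Delta-\delta$, and it is *almost regular* if the gap is at most one. We write $N[v]$ and $N[S]$ for closed neighborhoods and set $y_v=|N[v]|$.

A game $(G,b,\Lambda)$ has $b$ blue and $n-b$ red agents, where $1\le b\le n/2$. A *profile* places one agent on each node, and we identify it with its set $B$ of blue nodes. The *fraction* of the agent on $v$ is the share of nodes in $N[v]$ that have her color. An agent with fraction $f$ has utility $p(f)$. Here $p$ is strictly increasing on $[0,\Lambda]$, with $p(0)=0$ and $p(\Lambda)=1$, and
$$p(x)=p\Big(\frac{\Lambda(1-x)}{1-\Lambda}\Big)\qquad\text{for }x\in[\Lambda,1].$$
The agent is *above the peak* if $f>\Lambda$ and *segregated* if $f=1$. Our results hold for every such $p$.

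A swap of two agents is *profitable* if both strictly gain, which requires them to have different colors. A profile without profitable swaps is a *swap equilibrium* (SE). The *degree of integration* $\mathsf{DoI}(B)$ is the number of non-segregated agents, and $\mathsf{OPT}$ is its maximum over all profiles. The *Price of Stability* $\mathsf{PoS}$ is $\mathsf{OPT}$ divided by the largest $\mathsf{DoI}$ of an SE.

**Related Work.** Strategic Schelling games with monotone utilities were introduced by Chauhan et al. [5] and studied further by Echzell et al. [6]. Agarwal et al. [1] proposed the degree of integration, Bilò et al. [4] examined the influence of the topology, and Kreisel et al. [9] proved hardness of equilibrium existence. The use of monochromatic edges as a potential comes from this line of work.

The closest work is [3], whose results we cite by their numbers in the arXiv version. For $\Lambda\le1/2$, it proves existence and convergence on almost regular graphs (Theorem 1). It also proves existence if $b\le\alpha$ and $1/(\delta+1)\le\Lambda\le 1/2$ (Theorem 4). For $\Lambda>1/2$, existence fails on a ring (Theorem 2). Its upper bound on the PoS for almost regular graphs is $\min\{\Delta+1,O(1/\Lambda)\}$ (Theorem 14).

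Later papers treat single-peaked jump games [7], diversity-seeking jump games [10], and potentials for games in which agents select common resources [2]. Their results do not cover the swap game.

Our PoS bounds compare the neighborhoods of independent sets and arbitrary sets of the same size. A related comparison for dominating sets in regular graphs is due to Knor et al. [8], and $K_{d,d}$ is extremal there too.

**Our Contribution.** Our main result is an existence theorem for arbitrary gaps (Theorem 1), together with an asymptotically matching counterexample (Theorem 2). The existence statement of [3, Theorem 1] is its case $g=1$. Theorem 3 answers the question of [3] negatively for every $\Lambda<1/2$, at the smallest possible gap. The table gives an overview. All entries assume $\Lambda\le1/2$.

| Graphs | Bilò et al. [3] | This paper |
|---|---|---|
| fixed gap $g\ge2$, $\delta\to\infty$ | SE if $b\le\alpha$ and $\Lambda\ge\frac1{\delta+1}$ | SE if $\frac bn\le\frac1{g+1}-o(1)$; sharp for small $\Lambda$ (Thms. 1, 2) |
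| gap two, any $b$ | open | SE may not exist if $\Lambda<\frac12$ (Thm. 3); SE exists if $\Lambda=\frac12$ or $\delta$ is odd (Thm. 4) |
| $d$-regular, $d\ge3$ | $\mathsf{PoS}=O(\min\{d,1/\Lambda\})$ | worst case exactly $\frac{2d}{d+2}$ (Thm. 5) |
| almost regular | $\mathsf{PoS}=O(\min\{\Delta,1/\Lambda\})$ | worst case $\Theta(\sqrt{\min\{\Delta,1/\Lambda\}})$ (Thms. 6, 7) |

## 2 Preliminaries

Fix a profile $B$. Let $\beta(v)$ be the number of blue neighbors of $v$, let $e(B)$ be the number of edges inside $B$, and let $\mathrm{vol}(B)$ be the sum of the degrees in $B$. The number of monochromatic edges is
$$\Phi(B)=m-\mathrm{vol}(B)+2e(B).\tag{1}$$

An agent above the peak can gain only by lowering her fraction. The first lemma, which refines Lemmas 1–3 of [3], deals with the other agents.

**Lemma 1.** *Let $\Lambda\le1/2$. Suppose the agents on $u$ and $v$ have a profitable swap and the agent on $v$ is not above the peak. Let $s$ and $o$ count the neighbors of $v$ and of $u$, respectively, that have the color of $v$. Then $u$ and $v$ are non-adjacent, $o<s$, and*
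$$\frac{o}{y_u}<\frac{s}{y_v}<\frac{s+1}{y_v}<\frac{o+1}{y_u}.$$

*Proof.* Put $\lambda=(1-\Lambda)/\Lambda\ge1$. The utility $p(x)$ is a strictly increasing function of $\omega(x)=\min\{\lambda x,1-x\}$. Let $a=1$ if $u$ and $v$ are adjacent and $a=0$ otherwise.

The agent on $v$ moves from $f=(s+1)/y_v$ to $f'=(o+1-a)/y_u$. From $\lambda f=\omega(f)<\omega(f')$ we get $f<f'<1-f$.

The other agent moves from $1-o/y_u$ to $1-(s+a)/y_v$. Hence $\omega(1-o/y_u)<(s+a)/y_v\le f$. Since $\lambda(1-o/y_u)\ge1-f'>f$, we must have $\omega(1-o/y_u)=o/y_u$. Altogether,
$$\frac o{y_u}<\frac{s+a}{y_v}\le\frac{s+1}{y_v}<\frac{o+1-a}{y_u}.$$
This forces $a=0$ and $y_u<y_v$, and therefore $o<s$. ∎

Let $D(v)$ be the number of neighbors of $v$ with the color of $v$, minus the number of its other neighbors. The next lemma extends the potential argument of [3] to gap two.

**Lemma 2.** *Let $\Lambda\le1/2$ and let the gap be at most two. In a profitable swap between $u$ and $v$ with $y_u\le y_v$, both agents are above the peak and $\Phi$ does not increase. If $\Phi$ is unchanged, then $y_v=y_u+2$ and $D(u)\ge0>D(v)$, and the new value of $D(v)$ is the old value of $D(u)$.*

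*Proof.* Suppose one of the agents, on node $w$, is not above the peak, and let $w'$ be the other node. Lemma 1 gives $(s+1)y_{w'}<sy_w$. As $y_{w'}\ge y_w-2$, this implies $(s+1)/y_w>1/2$, a contradiction. So both agents are above the peak, and both lower their fractions.

Define $a$ as before, and put $P=D(u)+a$ and $Q=D(v)+a$. The swap lowers $\Phi$ by $P+Q$. It lowers the sum of the two fractions by $P/y_u+Q/y_v$, so this quantity is positive. With $j=y_v-y_u$ we obtain
$$(P+Q)\,y_u>-jP.$$
Since $P<y_u$, we get $P+Q>-j$. Moreover $P+Q\equiv j\pmod 2$, so $P+Q\ge2-j\ge0$.

If $P+Q=0$, then $j=2$ and $P>0>Q$, which gives $D(u)\ge0>D(v)$. The new value of $D(v)$ is $-D(v)-2a=D(u)$. ∎

In particular, we recover the result of [3] that on almost regular graphs every profitable swap lowers $\Phi$.

Call a game *monotone* if every agent has fraction at least $\Lambda$ in every profile. This holds, for example, if $\Lambda\le1/(\Delta+1)$. In such a game an agent gains exactly when her fraction decreases. Write $\varphi(v)=|N[v]\cap B|/y_v$.

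**Lemma 3.** *Consider an SE of a monotone game with gap at most $g$. Let $u$ be blue and $v$ red.*

- *(a) If $u$ and $v$ are adjacent, then $\varphi(u)\le\varphi(v)$.*
- *(b) We have $\beta(u)/y_u\le\beta(v)/y_v$ or $(\beta(u)+1)/y_u\le(\beta(v)+1)/y_v$. In particular, $\beta(u)\le\beta(v)+g$.*
- *(c) Call a node set inverted if it contains a blue node with larger $\varphi$ than one of its red nodes. No two disjoint inverted sets are completely joined to each other.*

*Proof.* (a) The swap takes the blue agent from $\varphi(u)$ to $\varphi(v)$, and the red agent from $1-\varphi(v)$ to $1-\varphi(u)$.

(b) The swap takes the blue agent from $(\beta(u)+1)/y_u$ to at most $(\beta(v)+1)/y_v$. It takes the red agent from $1-\beta(v)/y_v$ to at most $1-\beta(u)/y_u$. So it is profitable if both inequalities fail. Both fail if $\beta(u)>\beta(v)+g$, because $y_u\le y_v+g$ and $(x+g)/(y_v+g)\ge x/y_v$ for $x\le y_v$.

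(c) Let $u_i$ (blue) and $v_i$ (red) witness that the $i$-th set is inverted. By (a), $\varphi(u_1)>\varphi(v_1)\ge\varphi(u_2)>\varphi(v_2)\ge\varphi(u_1)$, a contradiction. ∎

## 3 Existence of Equilibria

**General Graphs.** We begin with the positive result. Its proof uses a local search whose steps need not be profitable.

**Theorem 1.** *Let $\Lambda\le1/2$, $g=\max\{1,\Delta-\delta\}$ and $t=\lfloor(\delta+1)\max\{\Lambda,1/g\}\rfloor$. If*
$$b\le\frac{t}{\Delta+t}\,n,$$
*then $(G,b,\Lambda)$ has an SE, and one can be computed in polynomial time.*

*Proof.* Perform swaps that lower $\Psi(B)=(g+1)e(B)-\mathrm{vol}(B)$ until none is left. Since $\Psi$ is an integer in $[-2m,(g+1)m]$, this takes $O(gm)$ swaps. We show that the resulting profile is an SE.

Let $v$ be blue and $u$ red, and let $j$ count the blue neighbors of $u$ other than $v$. Swapping them changes $\Psi$ by $(g+1)(j-\beta(v))-(y_u-y_v)\ge0$. Hence
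$$j\ge\beta(v),\qquad\text{and}\qquad j\ge\beta(v)+1\ \text{ if }y_u>y_v.\tag{2}$$

Suppose this swap is profitable. If the blue agent were not above the peak, Lemma 1 would give $j<\beta(v)$. So she is above the peak, and $(j+1)/y_u<(\beta(v)+1)/y_v$. By (2), this forces $y_u>y_v$ and then $j\ge\beta(v)+1$. Consequently,
$$\frac{\beta(v)+2}{y_v+g}<\frac{\beta(v)+1}{y_v},\qquad\text{that is,}\qquad\frac{\beta(v)+1}{y_v}>\frac1g.$$
Her fraction thus exceeds $\max\{\Lambda,1/g\}$, which gives $\beta(v)\ge t$.

Now apply (2) to $v$ and each red node. Every red node has at least $t$ blue neighbors, and $u$ has more than $t$. Counting bichromatic edges yields $(n-b)t<b\Delta$, contrary to the assumption. ∎

On almost regular graphs we have $t=\delta+1\ge\Delta$, so every $b\le n/2$ is covered. For fixed $g$ and $\delta\to\infty$, the threshold is $\mu/(1+\mu)-o(1)$ with $\mu=\max\{\Lambda,1/g\}$. This is at least $1/(g+1)-o(1)$. No larger constant works for all tolerant peaks.

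**Theorem 2.** *For every $g\ge2$ and $\varepsilon>0$, there are graphs $G$ with gap $g$ and arbitrarily large minimum degree, and numbers $b\le(\frac1{g+1}+\varepsilon)n$, such that $(G,b,\Lambda)$ has no SE for any $\Lambda\le1/(\Delta+1)$.*

The construction has a six-node center that is unstable whenever it holds three blue agents. The rest of the graph forces exactly three blue agents into the center. Let $F$ be a multiple of $2(g+1)$ that is sufficiently large in terms of $g$, and put $k=F/(g+1)$.

- A *unit* consists of a complete $(g+1)$-partite graph with *parts* $A_0,\dots,A_g$ of size $F$, and of *terminals* $z_0,\dots,z_g$. Terminal $z_i$ is joined to all nodes of all parts except $A_i$ and $A_{i+1}$. Indices are taken modulo $g+1$.
- A *cluster* consists of $k+1$ units, with any two terminals from different units joined. To *attach a cluster* to a node, take a new cluster and join the node to all terminals of one of its units.
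- The *center* consists of a triangle $\ell_1\ell_2\ell_3$ and nodes $h_1,h_2,h_3$, where $h_i$ is joined to $\ell_j$ for $j\ne i$.

Attach $F/2-1$ clusters to each $\ell_i$ and $F/2$ clusters to each $h_i$. Then give each center node new neighbors of its own, called *relays*, until every $\ell_i$ has degree $gF$ and every $h_i$ has degree $gF+g$. Finally, attach $gk$ clusters to each relay.

Call this connected graph $G_0$. Nodes in parts have degree $gF+g-1$, and terminals and relays have degree $gF$ or $gF+1$. So the gap is $g$. Let $n_0$ be the number of nodes and $M$ the number of units, and set
$$b_0=(F+2)M+3.$$
We prove instability in a form that we can reuse.

**Lemma 4.** *Consider a monotone game on a graph with gap $g$ that contains $G_0$ as an induced subgraph. Suppose that in some profile $G_0$ has exactly $b_0$ blue nodes. Suppose also that, for some $W\ge0$, every node of $G_0$ has exactly $W$ blue and $(g-1)W$ red neighbors outside $G_0$. Then the profile is not an SE.*

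*Proof.* Assume that it is an SE. All nodes below belong to $G_0$, and $\beta_0=\beta-W$ counts blue neighbors inside $G_0$. A part is *full* if all its nodes are blue.

*Step 1: some blue node has $\beta_0\ge F-g$.* Suppose all blue nodes have $\beta_0\le F-g-1$. If two parts of a unit contain blue nodes, then neither is full. Both are then inverted, since the nodes of a part have equal degree and equal $\beta$. This contradicts Lemma 3(c). Hence the blue non-terminals of a unit lie in a single part $A_i$.

If a terminal joined to $A_i$ is blue, then $A_i$ has at most $F-g-1$ blue nodes, and the unit has at most $F$. Otherwise only $z_{i-1}$ and $z_i$ can be blue terminals. Thus a unit has at most $F+2$ blue nodes, and at most $F+1$ if fewer than two of its terminals are blue.

A blue relay or center node has at least $F/2-1$ attached clusters and satisfies $\beta_0<F-2$. It is therefore joined to a unit with fewer than two blue terminals. Different such nodes are joined to different units. So $G_0$ has at most $(F+2)M<b_0$ blue nodes, a contradiction.

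By Step 1 and Lemma 3(b),
$$\beta_0(v)\ge F-2g\quad\text{for every red node }v.\tag{3}$$

*Step 2: in every unit, $A_i\cup\{z_{i-1},z_i\}$ is blue for some $i$.* Call a unit *light* if it has at most $F+5$ blue nodes. A light unit has a full part. Otherwise, applying (3) to a red node in each part shows that each part has at most $2g+5$ blue nodes. The unit then has at most $(g+1)(2g+6)<F-2g$ blue nodes, which contradicts (3). In particular, every unit has at least $F$ blue nodes.

Call a light unit with full part $A_i$ *defective* if $z_{i-1}$ or $z_i$ is red. Every non-defective unit has at least $F+2$ blue nodes.

In a defective unit, the red terminal in question has at most five blue neighbors in its own unit and at most one in $G_0$ outside its cluster. By (3), at most $2g+6$ of the $F$ terminals in the other units of the cluster are red. Hence all but at most $2g+7$ units of the cluster have only blue terminals, and each of those has at least $F+3$ blue nodes. The number of blue nodes in the cluster therefore exceeds $(F+2)(k+1)$ by at least
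$$k+1-3(2g+7)>3.$$

Clusters without a defective unit have at least $(F+2)(k+1)$ blue nodes. By the choice of $b_0$, no unit is defective. So all units have at least $F+2$ blue nodes, and hence all are light. This proves Step 2.

Exactly three blue nodes lie outside the sets found in Step 2. Call them *free*.

*Step 3: all free nodes lie in the center.* Suppose a free node $u$ does not. The center then has at most two blue nodes, so some red $h\in\{h_1,h_2,h_3\}$ has at most one blue neighbor in the center. Also $\beta_0(h)\le F+3$.

A free relay has $\beta_0\ge2gk\ge4F/3$, and a free terminal has $\beta_0\ge F+2k$. Both values exceed $\beta_0(h)+g$, so Lemma 3(b) excludes them. Thus all free nodes outside the center lie in parts, and $\beta_0(h)\le F+1$.

The node $u$ is joined to the full part $A_i$ of its unit. Since $g\ge2$, it is also joined to at least one of $z_{i-1}$ and $z_i$. So $\beta_0(u)\ge F+1\ge\beta_0(h)$, while $y_u<y_h$. This contradicts Lemma 3(b).

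*Step 4: the center is unstable.* Put $x=F+W$. Each $\ell_i$ has $y_{\ell_i}=gx+1$ and $x-2$ blue neighbors outside the center. Each $h_i$ has $y_{h_i}=gx+g+1$ and $x$ blue neighbors outside the center.

Two of the $h_i$, say $h_1$ and $h_2$, have the same color. The center has three nodes of each color, so one of $\ell_1,\ell_2$, say $\ell_1$, has the other color. The set $N[\ell_1]$ contains the whole center except $h_1$. If $\ell_1$ is blue, then
$$\varphi(\ell_1)=\frac{x+1}{gx+1}>\frac{x+2}{gx+g+1}\ge\varphi(h_2),$$
where we use $g\ge2$. If $\ell_1$ is red, then
$$\varphi(h_2)\ge\frac{x+1}{gx+g+1}>\frac{x}{gx+1}=\varphi(\ell_1).$$
Both cases contradict Lemma 3(a). ∎

*Proof of Theorem 2.* Apply Lemma 4 with $G=G_0$, $b=b_0$ and $W=0$. We have $b_0/n_0\le\frac{F+3}{(g+1)(F+1)}$. For large $F$, this is below both $1/2$ and $\frac1{g+1}+\varepsilon$. ∎

**Graphs with Gap Two.** Theorem 2 uses small peaks. To reach every peak below $1/2$, we embed $G_0$ in a graph so dense that all fractions are close to $1/2$.

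**Theorem 3.** *For every $\Lambda<1/2$, there is a game on a graph with gap two that has no SE.*

*Proof.* Take $G_0$ for $g=2$. Let $c$ be large in terms of $n_0$ and $\Lambda$, and put $S=2c+n_0-1-2F$, so that $S\ge2c>n_0$. Add a complete $2c$-partite graph with *classes* of size $S$. In each class, reserve a separate *port* for each node of $G_0$. Join each node of $G_0$ to all new nodes except its own $2c$ ports.

A new node has $S-1$ or $S$ non-neighbors, and a node of $G_0$ has between $S-2$ and $S$. The gap is therefore two. Set $b=cS+b_0\le n/2$. Every fraction is at least $(b-S)/n$, which tends to $1/2$ as $c$ grows. So the game is monotone.

Suppose there is an SE. We first show that a class containing both colors is inverted. Its non-ports have the same $y-1$ neighbors, of which $x$ are blue, and $0<x<y-1$ because $n-b\ge b>S$. A port has all but one of these neighbors. Thus red non-ports have $\varphi=x/y$ and blue non-ports have $\varphi=(x+1)/y$. Red ports have $\varphi\le x/(y-1)$ and blue ports have $\varphi\ge x/(y-1)$. Since
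$$\frac xy<\frac x{y-1}<\frac{x+1}y,$$
a non-port and a node of the other color show that the class is inverted. By Lemma 3(c), at most one class contains both colors.

Let $G_0$ have $b'$ blue nodes.

- If $b'<b_0$, then $c$ classes are entirely blue and another contains a blue node $u$, with $\beta(u)\ge cS$. A red node $v$ of $G_0$ has $\beta(v)\le cS+b_0-c$.
- If $b'>b_0$, then the blue new nodes lie in $c$ classes, one of which contains a red node $v$, with $\beta(v)\le(c-1)S+n_0$. A blue node $u$ of $G_0$ has $\beta(u)\ge cS-n_0-c$.

In both cases $\beta(u)>\beta(v)+2$, contradicting Lemma 3(b). Hence $b'=b_0$, exactly $c$ classes are blue, and the others are red. Lemma 4 with $W=c(S-1)$ gives a contradiction. ∎

This example needs both $\Lambda<1/2$ and an even minimum degree.

**Theorem 4.** *Let $G$ have gap two, and let $b\le n/2$ be arbitrary.*

- *(a) If $\Lambda=1/2$, every sequence of profitable swaps has length at most $m$. In particular, an SE exists.*
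- *(b) If $\Lambda\le1/2$ and $\delta$ is odd, an SE exists and can be computed in polynomial time.*

*Proof.* (a) An agent above the peak $1/2$ occupies a node with $D\ge0$. By Lemma 2, every profitable swap therefore lowers $\Phi$.

(b) Perform a swap that lowers $\Phi$ whenever there is one, whether or not it is profitable. Otherwise perform a profitable swap, and stop if none exists. By Lemma 2, swaps of the second kind preserve $\Phi$. We call them *neutral*.

In a neutral swap, the endpoint $u$ of lower degree has the odd degree $\delta$, so $D(u)\ge1$. Afterwards, the other endpoint $v$ has the former color of $u$ and satisfies $D(v)\ge1$.

Suppose the next swap is also neutral, with lower-degree endpoint $u'$. Then $D(u')\ge1$. So $u'$ has the color of $v$, since otherwise swapping $u'$ and $v$ would lower $\Phi$. Consecutive neutral swaps therefore change $\mathrm{vol}(B)$ by two in the same direction. As $\delta b\le\mathrm{vol}(B)\le(\delta+2)b$, at most $b$ of them occur in a row. The process reaches an SE after $O(mb)$ swaps. ∎

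## 4 Price of Stability

Throughout this section, $G$ is almost regular and $\Lambda\le1/2$. If $\Delta=\delta+1$, we call nodes of degree $\Delta$ *high* and the others *low*. Put $Z=\min\{n,b(\Delta+1)\}$. Every profile satisfies $\mathsf{DoI}(B)\le|N[B]|\le Z$, and $\mathsf{DoI}(B)=|N[B]|$ if $B$ is independent.

The first lemma follows the arguments of Theorems 4 and 13 in [3].

**Lemma 5.**

- *(a) If $b>\alpha$, then $\mathsf{PoS}=1$.*
- *(b) If $B$ is independent, every profitable swap moves a blue agent from a low node to an adjacent high node that has no other blue neighbor.*
- *(c) If $G$ is regular or $\Lambda\ge1/(\delta+1)$, every independent profile is an SE.*

*Proof.* (a) A minimizer of $\Phi$ is an SE. Suppose it has a segregated agent, on node $u$. The other color occupies more than $\alpha$ nodes, so one of its nodes $v$ has a neighbor of the same color. Swapping $u$ and $v$ lowers $\Phi$ by $D(u)+D(v)\ge\delta+2-\Delta>0$, a contradiction.

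(b) Let the blue agent move from $v$ to a node $w$ with $j$ other blue neighbors. By (1), $\Phi$ changes by $y_v-y_w+2j$. This must be negative, so $j=0$ and $y_w>y_v$. If $v$ and $w$ were non-adjacent, the red agent would become segregated and would not gain.

(c) The regular case follows from (b). If $\Lambda\ge1/(\delta+1)$, no blue agent is above the peak, and Lemma 1 would require $o<s=0$. ∎

It remains to treat $b\le\alpha$. We need an independent set of size exactly $b$ with a large neighborhood.

**Lemma 6.** *Let $b\le\alpha$, and let $I$ maximize $c=|N[I]|$ among independent sets of size $b$. Then $c=n$ or $c\ge(Z+\kappa b)/2$, where $\kappa=2$ if $G$ is regular and $\kappa=1$ otherwise.*

*Proof.* Assume that $U=V\setminus N[I]$ is non-empty. Let $\gamma$ be the smaller of $\delta$ and the maximum degree of $G[U]$. For $v\in I$, let $\pi_v$ count its *private* neighbors, i.e., those with no other neighbor in $I$. Let $R$ be the set of nodes with at least two neighbors in $I$. Then $|R|=c-b-\sum_v\pi_v$.

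We use two exchanges, both of which preserve independence.

- Replace $v$ by a node of maximum degree in $G[U]$. This removes at most $\pi_v+1$ nodes from $N[I]$ and adds at least $\gamma+1$. So $\pi_v\ge\gamma$.
- Replace $v$ by a private neighbor $w$. This removes at most $\pi_v-1$ nodes from $N[I]$. So $w$ has at most $\pi_v-1$ neighbors in $U$.

Counting the edges that leave $U$ gives
$$(n-c)(\delta-\gamma)\le\sum_{v\in I}\pi_v(\pi_v-1)+e(U,R),$$
where $e(U,R)$ is the number of edges between $U$ and $R$. If $G$ is regular, then $e(U,R)\le\delta|R|-\sum_v(\delta-\pi_v)$. Otherwise $e(U,R)\le(\Delta-2)|R|\le\delta|R|$. Substituting, in both cases we obtain
$$(n-c)(\delta-\gamma)\le\delta(c-\kappa b)-\sum_{v\in I}\pi_v(\Delta-\pi_v).$$
Since $\gamma\le\pi_v\le\Delta$ and $\sum_v\pi_v\le c-b$, the last sum is at least $\gamma(b(\Delta+1)-c)$. Rearranging gives
$$\delta(n-2c+\kappa b)\le\gamma\big(n-b(\Delta+1)\big)\le\delta(n-Z),$$
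which is the claim. ∎

**Corollary 1.** *If $G$ is regular or $\Lambda\ge1/(\delta+1)$, then $\mathsf{PoS}\le2$.*

**Regular Graphs.** For regular graphs we determine the worst case exactly.

**Theorem 5.** *Let $d\ge3$ and $\Lambda\le1/2$. Every game on a $d$-regular graph has $\mathsf{PoS}\le2d/(d+2)$. Equality holds for $K_{d,d}$ with $b=2$ and $\Lambda\le1/(d+1)$.*

*Proof.* We may assume $b\le\alpha$. If $\mathsf{OPT}\le bd$, Lemmas 5 and 6 give an SE whose $\mathsf{DoI}$ is $n$ or at least $Z/2+b\ge(\frac12+\frac1d)\mathsf{OPT}$.

Now let $\mathsf{OPT}>bd$, and let $B^*$ be optimal. From $\mathsf{OPT}\le b(d+1)-2e(B^*)$ we get $e(B^*)<b/2<\mathsf{OPT}/(2d)$. Define $\chi(B)=|N[B]|-(d-2)e(B)$. Then
$$\chi(B^*)\ge\Big(1-\frac{d-2}{2d}\Big)\mathsf{OPT}=\frac{d+2}{2d}\,\mathsf{OPT}.$$

We claim that profitable swaps never decrease $\chi$. By (1), such a swap lowers $e(B)$. So it moves a blue agent from a node $v$ with $j\ge1$ blue neighbors to a node $u$ with fewer than $j$ other blue neighbors. Only the $d-j$ red neighbors of $v$ can leave $N[B]$. If $j=1$, then either $u$ is one of them and stays in $N[B]$, or $u$ newly enters $N[B]$. Hence $|N[B]|$ drops by at most $d-2$ in every case, which proves the claim.

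Profitable swaps thus lead from $B^*$ to an SE $B$ with $\chi(B)\ge\chi(B^*)$. It has at most $2e(B)/d\le(d-2)e(B)$ segregated blue agents, so $\mathsf{DoI}(B)\ge\chi(B)$.

In $K_{d,d}$, placing one blue agent on each side gives $\mathsf{DoI}=2d$. By Lemma 3(a), this is not an SE. All other profiles have $\mathsf{DoI}=d+2$. ∎

For $d=3$ and $\Lambda\le1/4$, this example has $\mathsf{PoS}=6/5$. So Theorem 12 of [3], which states $\mathsf{PoS}=1$ for almost regular graphs with $\Delta\le3$ and all $\Lambda\le1/2$, needs a further restriction on the peak. We do not use that theorem.

**Almost Regular Graphs.** With two degrees and a small peak, blue agents may move from low to high nodes and leave many red agents segregated. We prevent enough of these moves by giving the high nodes in question a second blue neighbor.

**Theorem 6.** *Every game with $\Lambda\le1/2$ on an almost regular graph has $\mathsf{PoS}\le8\sqrt{\min\{\Delta,1/\Lambda\}}$.*

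*Proof.* By Lemma 5 and Corollary 1, we may assume $b\le\alpha$ and $\Delta=\delta+1<1/\Lambda$. Put $q=\sqrt\Delta$ and $T=Z/(8q)$. It suffices to find an SE with $\mathsf{DoI}\ge T$.

Let $I$ be an independent set of size $b$ with as many high nodes as possible. By Lemma 5(b), every such set is an SE. We are done if $|N[I]|\ge T$. This holds if $\Delta<16$, because then $T\le b$. So assume $q\ge4$ and $T>|N[I]|\ge\Delta$.

For a set $C$, define the *gain* of a node $x$ as $|N[x]\setminus C|$.

*Claim. If $|C|\le n/(4q)$, there is a node $x\notin C$ of one of the following kinds:*

- *(i) $x$ is high and has gain at least $q$;*
- *(ii) $x$ is low, all its high neighbors lie in $C$, and it has at most $q$ neighbors in $C$.*

Suppose there is no node of kind (i). Then each high node outside $C$ has more than $\Delta+1-q\ge\Delta/2$ neighbors in $C$. So there are at most $2|C|$ such nodes, and their closed neighborhoods contain at most $2q|C|$ nodes outside $C$. Moreover, at most $\Delta|C|/q=q|C|$ nodes have more than $q$ neighbors in $C$. Since $(1+3q)|C|<n$, some node avoids $C$ and both of these sets. It is of kind (ii), which proves the claim. Its gain is at least $q^2-q\ge q$.

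Put $\rho=3T/q$. If $I$ has at least $\rho$ low nodes, start with $A=I$. Otherwise, let $A$ consist of the high nodes of $I$. Repeatedly apply the claim to $C=N[A]$ and add the resulting node to $A$, until the total gain is at least $T$. The claim applies because $|C|<2T\le n/(4q)$ before each step.

The set $A$ stays independent, and the total gain is less than $T+\Delta+1\le3T$. The set $X$ of added nodes therefore satisfies $|X|<\rho$ and $|N[X]|\ge T$.

*Case 1: $I$ has at least $\rho$ low nodes.* Replace $|X|$ of them by $X$. The result is an independent set of size $b$ with the maximum number of high nodes. It is an SE with $\mathsf{DoI}\ge T$.

*Case 2: $I$ has fewer than $\rho$ low nodes.* Let $x\in X$ be low and let $w$ be a high neighbor of $x$. When $x$ was chosen, $w$ belonged to $N[A]\setminus A$. Choose a neighbor that $w$ had in $A$ at that time, and call it a *guard* of $x$. Each low $x\in X$ needs at most $q$ guards. Let $J$ consist of $X$ and all guards. Since $A$ initially had only high nodes, all low nodes of $J$ lie in $X$.

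A step of kind (i) contributes one node to $J$ and gains at least $q$. A step of kind (ii) contributes at most $q+1$ nodes and gains at least $q^2-q$. Each contribution is thus at most $2/q$ times the gain, so
$$|J|\le\frac{6T}q\le\frac{3b(\Delta+1)}{4\Delta}\le b.$$

We also have $|A|>b-\rho$ and $|N[A]|<4T\le n/8$. Extending $A$ to a maximal independent set adds at least $\frac{7n}{8(\Delta+1)}\ge\frac{3n}{8\Delta}\ge\rho$ nodes. Hence some independent set of size exactly $b$ contains $J$.

Start from this set and perform profitable swaps until an SE is reached. By Lemma 5(b), the blue set stays independent. The first blue agent to leave $J$ would move from a low node $x\in X$ to a high neighbor with no other blue neighbor. The guards of $x$ make this impossible. So $X$ stays blue, and the SE has $\mathsf{DoI}\ge T$. ∎

The next construction matches this bound up to a constant factor.

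**Theorem 7.** *For every even $r\ge2$, there is an almost regular graph with $\Delta=r^2+r$ on which the game with $b=r$ has $\mathsf{PoS}\ge(r-1)/2$ for all $\Lambda\le1/(\Delta+1)$.*

*Proof.* Take a complete bipartite graph with sides $\{x_1,\dots,x_{r^2}\}$ and $\{x'_1,\dots,x'_{r^2}\}$. Add an array of nodes with $r^2$ rows and $r$ columns. Row $i$ is a clique whose nodes are joined to $x_i$ and $x'_i$. Each column is a clique minus a perfect matching. Array nodes have degree $r^2+r-1$, and the others have degree $r^2+r$.

Since $n=r^2(r+2)>b(\Delta+1)$, every profile has a segregated red agent. By Lemma 3(b), the blue set of an SE is therefore independent. So one side of the bipartite graph, say the second, has no blue node.

Suppose a node $v$ in row $i$ is blue. Then $x_i$ is red and $v$ is its only blue neighbor. This gives $\varphi(v)=1/\Delta>1/(\Delta+1)=\varphi(x_i)$, contradicting Lemma 3(a). Thus all blue nodes lie on the first side, and every SE has $\mathsf{DoI}=2r^2+r$.

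Placing one blue agent in each column gives $\mathsf{OPT}\ge r(r^2-1)$. The ratio is at least $(r^2-1)/(2r+1)\ge(r-1)/2$. ∎

**Corollary 2.** *For $\Lambda\le1/2$, the largest PoS on almost regular graphs of maximum degree at most $\Delta$ is $\Theta(\sqrt{\min\{\Delta,1/\Lambda\}})$.*

*Proof.* The upper bound is Theorem 6. For the lower bound, apply Theorem 7 with the largest even $r\ge2$ such that $r^2+r+1\le\min\{\Delta,1/\Lambda\}$. If there is no such $r$, use $\mathsf{PoS}\ge1$. ∎

## 5 Conclusion and Future Work

For a fixed gap $g\ge2$ and large degrees, $1/(g+1)$ is the critical minority share for guaranteeing an equilibrium at all tolerant peaks. For each $\Lambda<1/2$, gap one is the largest gap that guarantees an equilibrium for all population sizes. Irregularity also affects quality: for tolerant agents the PoS is at most two on regular graphs, but it can be of order $\sqrt\Delta$ with gap one and small peaks.

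We have not determined the critical share for a fixed peak as the degrees grow, where Theorem 1 gives only a lower bound. We also leave open the largest gap that guarantees existence at $\Lambda=1/2$, which is at least two by Theorem 4. Finally, our PoS proofs use extremal profiles, and it would be interesting to compute equilibria of comparable quality in polynomial time.
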